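\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\brho}{\boldsymbol{\rho}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\red}{red}
\newcommand{\problembox}[3]{\begin{center}\fbox{\begin{minipage}{.95\linewidth}
\textbf{Problem name:} \textsc{#1}\\ \textbf{Given:} #2\\ \textbf{Output:} #3
\end{minipage}}\end{center}}

\title{Diverse Kemeny Rank Aggregation without Width:\\
An Efficient Bicriteria Approximation Scheme for Complete Votes}
\author{Claude}
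\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several good consensus rankings that differ markedly from each other say more about an election than one optimal ranking does. Arrighi, Fernau, Lokshtanov, de Oliveira Oliveira and Wolf gave a fixed-parameter algorithm for finding such rankings. Its parameters include the unanimity width of the votes, the number of rankings, and the permitted excess over the optimal score.

We show that for complete votes none of these parameters is needed, once an arbitrarily small error is allowed in both quality and diversity. Suppose that an election with $m$ linearly ordered votes on $n$ candidates has $r$ distinct rankings of Kemeny score at most $k$ whose pairwise Kendall-Tau distances sum to $d$. We find, deterministically and in time $f(\eps)\cdot(nmr)^{O(1)}$, $r$ distinct rankings of score at most $(1+\eps)k$ whose distances sum to at least $(1-\eps)d$. In time $f(\eps,r)\cdot(nm)^{O(1)}$ we obtain the same guarantee for the sum and the minimum of the distances simultaneously. Both results extend to partial votes if every pair of candidates is compared by a fixed positive fraction of the voters. They do not extend to arbitrary partial votes unless $\mathsf{P}=\mathsf{NP}$.
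\end{abstract}

\section{Introduction}

An optimization algorithm normally answers with one solution. If the objective function captures only part of what the user cares about, that answer conceals alternatives which the user might prefer. The study of \emph{diversity of solutions} therefore asks for several good solutions that lie far apart \cite{Baste,EB}.

Rank aggregation is a natural setting for this question. Each of $m$ voters ranks $n$ candidates, and the \emph{Kemeny score} of a ranking is its total Kendall-Tau distance to the votes \cite{Kemeny}. Arrighi, Fernau, Lokshtanov, de Oliveira Oliveira and Wolf \cite{Arrighi} introduced \textsc{Diverse Kemeny Rank Aggregation} (\textsc{Diverse-KRA}). Here one seeks $r$ distinct rankings of score at most $k$ whose \emph{diversity}, the sum of their pairwise distances, is at least $d$. One may also demand that the \emph{scatteredness}, the smallest of these distances, be at least $s$. Their algorithm takes time
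\[
O\bigl((w!\cdot\delta)^{O(r)}\cdot s^{r^2}\cdot d\cdot n\cdot\log(n^2m)\bigr),
\]
where $\delta$ is the permitted excess over the optimal score and $w$ is the \emph{unanimity width}. This is the pathwidth of the graph that joins two candidates unless all voters order them in the same way.

Small unanimity width is a strong assumption. Two voters with opposite rankings already force $w=n-1$, however much the others agree. For a single ranking no such assumption is needed if a small error is acceptable, because Kenyon-Mathieu and Schudy \cite{KMS} gave a polynomial-time approximation scheme for all elections with complete votes. Since the purpose of diversity is to trade a little optimality for a choice between alternatives, a small error suits the problem. We ask whether near-optimal diversity is as widely attainable as a near-optimal score.

\subsection{Our Contribution}

We answer this question positively. Our results hold for complete votes and, more generally, for \emph{$\beta$-dense} lists of partial votes, in which every pair of candidates is compared by at least $\beta m$ voters. Complete votes have $\beta=1$. All our algorithms are deterministic.

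Our main result is an efficient bicriteria approximation scheme for \textsc{Diverse-KRA} on such votes (Theorem~\ref{thm:main}). If there are $r$ distinct rankings of score at most $k$ and diversity $d$, it finds $r$ distinct rankings of score at most $(1+\eps)k$ and diversity at least $(1-\eps)d$ in time
\[
f(\eps,\beta)\cdot(nmr)^{O(1)}.
\]
The degree of the polynomial is an absolute constant. The width and the score bound are unrestricted, and the dependence on the number of rankings is polynomial. To our knowledge, no approximation scheme had been published even for $r=2$ and complete votes.

Second, when $r$ is a parameter, we control each distance separately (Theorem~\ref{thm:pairwise}). For $\beta$-dense votes we compute, in time $f(\eps,\beta,r)\cdot(nm)^{O(1)}$, one list of $r$-tuples that serves all requirements at once. Every $r$-tuple of rankings is matched by a listed tuple whose largest score is at most $1+\eps$ times as large and in which \emph{each} pairwise distance is at least $1-\eps$ times as large. In particular, diversity and scatteredness can be approximated simultaneously (Corollary~\ref{cor:scatter}).

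Unless $\mathsf{P}=\mathsf{NP}$, the error in the score cannot be removed, the dependence on $1/\eps$ cannot be polynomial, and the density assumption cannot be dropped (Remark~\ref{rem:limits}). Our results thus complement the algorithm of \cite{Arrighi}, which is exact and accepts arbitrary partial votes of small width. Our functions $f$ are very large, and we have not tried to optimize them.

Both results come from a general theorem on tuples of permutations (Theorem~\ref{thm:list}). It approximates several sums over pairs of candidates at once, with an error proportional to the number of \emph{inversions} of the unknown tuple, which may be far below $n^2$. We describe a tuple by the displacement of each candidate from a reference ranking. Displacements on very different scales hardly interact. Candidates that move on the same scale in the same region interact through a quadratic form, which a bounded number of linear measurements can summarize.

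The difficulty is that every candidate chooses among about $\log n$ scales. Recording the measurements of all scales in a dynamic program would be too expensive. We avoid this by coloring the moving candidates red and blue. The red candidates of any region use only boundedly many scales larger than that region. The blue candidates are so sparse that only their number on each scale matters, and all these numbers together can be recorded accurately enough with $f(\eps,r)\cdot n^2$ states.

\subsection{Related Work}

Minimizing the Kemeny score is $\mathsf{NP}$-hard \cite{BTT}, even for three complete votes \cite{Madarasi,Peters}. Constant-factor approximations \cite{ACN,CFR} preceded the scheme of \cite{KMS}. That scheme combines local search with additive approximations for dense problems \cite{AFK,FK}. The latter have an error of $\eps n^2$ per vote, which is too large when the voters mostly agree. Local search does not directly help with diverse sets, whose members may move candidates far from their best positions on purpose.

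Beyond \cite{Arrighi}, De, Mittal, Dey and Misra \cite{De} gave parameterized algorithms for finding distinct Kemeny rankings. General parameterized frameworks for diversity appear in \cite{Ashok,Baste}. For one partial vote, $k=0$ and $r=2$, \textsc{Diverse-KRA} is the linear extension diameter problem, which is $\mathsf{NP}$-complete \cite{BM}.

Gao et al.\ \cite{Gao} studied simultaneous approximation of quality and diversity. They reduce it to a budget-constrained problem and lose a constant factor in diversity. Hanaka et al.\ \cite{Hanaka} combined the local search of Cevallos, Eisenbrand and Zenklusen \cite{CEZ} with the enumeration of best solutions under linear weights, and obtained a ratio that tends to $1$ as $r$ grows. We follow them in treating small and large $r$ separately and in using local search for large $r$. For Kemeny rankings, both the case of small $r$ and the optimization inside a local search step are $\mathsf{NP}$-hard. Theorem~\ref{thm:list} supplies the approximations needed for both.

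We also use several classical techniques. These are randomly shifted dissections \cite{Arora}, the stopping-time argument of Calder\'on and Zygmund \cite{CZ}, low-rank approximation of bounded matrices \cite{FK,FKV}, and the rounding of objective vectors used for approximate Pareto sets \cite{PY}. The counting of prefixes by integer partitions in Lemma~\ref{lem:exact} is due to Fomin and Pilipczuk \cite{FP}.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the maximum norm of a vector. The letter $f$ stands for a computable function that may change between occurrences. Constants in $O$-notation are absolute.

Let $C$ be a set of $n\ge2$ candidates. A \emph{ranking} $\pi$ is a linear order on $C$, and $\pi(v)\in[n]$ is the position of $v$. The \emph{Kendall-Tau distance} $\dist(\pi,\pi')$ of two partial orders counts the pairs that they order in opposite ways. On rankings it is a metric, equal to the least number of adjacent swaps that turn $\pi$ into $\pi'$. An \emph{$r$-tuple} $\bpi=(\pi_1,\dots,\pi_r)$ consists of rankings, which need not be distinct.

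Part (a) of the next lemma is due to Diaconis and Graham \cite{DG}.

\begin{lemma}\label{lem:count}
\begin{enumerate}[label=(\alph*)]
\item Any two rankings satisfy $\sum_v|\pi(v)-\pi'(v)|\le2\dist(\pi,\pi')$.
\item Let $(x_v)$ be distinct integers and $(e_v)$ non-negative reals, indexed by the same finite set. At most $4\sum_ve_v$ pairs $\{u,v\}$ satisfy $|x_u-x_v|\le e_u+e_v$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), an adjacent swap changes the left side by at most $2$. For (b), charge a pair with $e_u\le e_v$ to $v$. At most $4e_v$ integers other than $x_v$ lie within $2e_v$ of $x_v$.
\end{proof}

We shall need two ways of pushing rankings apart.

\begin{lemma}\label{lem:spread}
Given an $r$-tuple $\bpi$, one can compute in polynomial time
\begin{enumerate}[label=(\alph*)]
\item for any integer $s\ge0$ with $2rs\le\binom n2$, a tuple $\bpi'$ with all pairwise distances at least $s$ and with $\dist(\pi_i,\pi_i')\le2(r-1)s$ for all $i$;
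\item if $\ell=\lceil\log_2r\rceil\le n-1$, a tuple $\bpi'$ of distinct rankings with $\dist(\pi_i,\pi_i')\le\ell$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
We choose $\pi_1',\dots,\pi_r'$ in turn. For (a), assume $s\ge1$. Follow a shortest sequence of swaps from $\pi_i$ to its reverse, and consider the rankings reached after $0,2s,\dots,2(r-1)s$ swaps. These $r$ rankings are pairwise at distance at least $2s$. Each earlier $\pi_j'$ is therefore at distance less than $s$ from at most one of them, and one of them can serve as $\pi_i'$.

For (b), take $E\subseteq[\ell]$ and swap positions $j$ and $j+1$ of $\pi_i$ for each $j\in E$, in increasing order. The set of candidates in the first $j$ positions changes exactly when $j\in E$. This gives $2^\ell\ge r$ different rankings within distance $\ell$ of $\pi_i$, and one of them is still unused.
\end{proof}

\section{The Diverse Kemeny Rank Aggregation Problem}

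A \emph{partial vote} is a partial order on $C$, and a \emph{complete vote} is a ranking. Let $\Pi$ be a list of $m\ge1$ partial votes, and let $c(u,v)$ be the number of votes that place $v$ before $u$. The \emph{Kemeny score} of a ranking and the \emph{diversity} of a tuple are
\[
\score(\pi)=\sum_{\nu\in\Pi}\dist(\pi,\nu)=\sum_{\pi(u)<\pi(v)}c(u,v),
\qquad
\Div(\bpi)=\sum_{i<j}\dist(\pi_i,\pi_j).
\]
The \emph{scatteredness} of $\bpi$ is $\min_{i<j}\dist(\pi_i,\pi_j)$. Scores are integers between $0$ and $m\binom n2$, and
\begin{equation}\label{eq:lipschitz}
|\score(\pi)-\score(\pi')|\le m\cdot\dist(\pi,\pi').
\end{equation}

\problembox{Diverse-KRA}{Partial votes $\Pi$ on $C$, and integers $k,d\ge0$ and $r\ge1$.}{A tuple of $r$ distinct rankings, each of score at most $k$, with diversity at least $d$, if there is one.}

\begin{definition}
For $0<\beta\le1$, the list $\Pi$ is \emph{$\beta$-dense} if $c(u,v)+c(v,u)\ge\beta m$ for all distinct $u,v\in C$.
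\end{definition}

\paragraph{A reference ranking.}
For dense votes, all good rankings lie close to one ranking that is easy to find. We use the following theorem of Coppersmith, Fleischer and Rudra \cite{CFR}. If non-negative weights satisfy $\bar c(u,v)+\bar c(v,u)=1$ for all distinct $u,v$, then sorting by weighted degree minimizes $\bar c(\pi)=\sum_{\pi(u)<\pi(v)}\bar c(u,v)$ within a factor of $5$.

\begin{lemma}\label{lem:reference}
For $\beta$-dense $\Pi$, one can compute in polynomial time a ranking $\sigma$ such that every ranking $\pi$ satisfies $\dist(\sigma,\pi)\le6\score(\pi)/(\beta m)$.
\end{lemma}
\begin{proof}
Let $\bar c(u,v)=c(u,v)/(c(u,v)+c(v,u))$, and let $\sigma$ be the $5$-approximation for $\bar c$. A pair on which $\sigma$ and $\pi$ disagree contributes $1$ to $\bar c(\sigma)+\bar c(\pi)$. Hence $\dist(\sigma,\pi)\le6\bar c(\pi)\le6\score(\pi)/(\beta m)$.
\end{proof}

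\paragraph{Limits of approximation.}
Known hardness results for $r=1$ restrict the form that a positive result can take.

\begin{remark}\label{rem:limits}
Consider an algorithm that finds a ranking of score at most $(1+\eps)k$ whenever one of score at most $k$ exists. Unless $\mathsf{P}=\mathsf{NP}$, it cannot run in time polynomial in $n$, $m$ and $1/\eps$ on complete votes, nor in polynomial time for $\eps=1/3$ on arbitrary partial votes.
\end{remark}
\begin{proof}
With $\eps=1/(k+2)$ it solves the exact problem, which is $\mathsf{NP}$-hard \cite{BTT}. For the second claim, turn each arc of a digraph into a vote that compares only the ends of that arc. The optimal score is the size of a minimum feedback arc set. By the reduction from vertex cover in \cite{Karp} and by \cite{DS}, this size is $\mathsf{NP}$-hard to approximate within $1.36$.
\end{proof}

\section{Representative Lists of Rankings}\label{sec:statistics}

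We now pass to a more general problem, in which scores and distances are treated alike. Fix a reference ranking $\sigma$, and identify $C$ with $[n]$ so that $\sigma(v)=v$. For an $r$-tuple $\bpi$ and candidates $u<v$, put
\[
I_{uv}(\bpi)=\{i\in[r]:\pi_i(u)>\pi_i(v)\},
\qquad
\inv(\bpi)=\sum_{i=1}^r\dist(\sigma,\pi_i).
\]

\begin{definition}
A \emph{pair statistic} on $r$-tuples is a function $F(\bpi)=\sum_{u<v}\varphi_{uv}(I_{uv}(\bpi))$, where each $\varphi_{uv}$ maps subsets of $[r]$ to rationals in $[-1,1]$ and $\varphi_{uv}(\emptyset)=0$.
\end{definition}

\problembox{Representative List}{Pair statistics $F_1,\dots,F_q$ on $r$-tuples, specified by the tables of their functions $\varphi_{uv}$, and an accuracy $\eps\in(0,1)$.}{A list of $r$-tuples that contains, for every $r$-tuple $\bpi$, some $\bpi'$ with $|F_j(\bpi')-F_j(\bpi)|\le\eps\cdot\inv(\bpi)$ for all $j\in[q]$.}

\begin{theorem}\label{thm:list}
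\textsc{Representative List} can be solved deterministically in time $f(\eps,r,q)\cdot L^{O(1)}$, where $L\ge n$ is the length of the input.
\end{theorem}

\paragraph{Scores and distances as pair statistics.}
We shall apply the theorem to three kinds of statistics.
\begin{enumerate}[label=(P\arabic*)]
\item The function $(\score(\pi_i)-\score(\sigma))/m$. Here $\varphi_{uv}(I)=(c(v,u)-c(u,v))/m$ if $i\in I$, and $\varphi_{uv}(I)=0$ otherwise.
\item The function $\dist(\pi_i,\pi_j)$. Here $\varphi_{uv}(I)=1$ if exactly one of $i,j$ lies in $I$, and $\varphi_{uv}(I)=0$ otherwise.
\item The average distance from $\pi_i$ to some given rankings, minus the same average for $\sigma$. This is (P1) with the given rankings as votes.
\end{enumerate}

\section{Computing Representative Lists}\label{sec:algorithm}

This section proves Theorem~\ref{thm:list}. Let $\lambda$ be the least power of two with $\lambda\ge256r/\eps$, and put
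\[
B=\lambda^\lambda,\qquad \eta=\frac1{\lambda B},\qquad \Lambda=(2B)^r.
\]
These numbers depend only on $\eps$ and $r$.

\subsection{Grids and Layouts}

An \emph{offset} $o\in[\lambda]$ determines the \emph{scales} $\lambda^o,\lambda^oB,\dots,\lambda^oB^{D-1}=N$, where $D$ is the least positive integer for which $N\ge n$. Every scale is a power of two and is at least $\lambda$. By the choice of $D$,
\begin{equation}\label{eq:sizes}
N\le Bn\qquad\text{and}\qquad N\le B^D\le B^2n.
\end{equation}
A \emph{grid} consists of an offset and a \emph{shift} $y\in\{0,\dots,N-1\}$. Its \emph{root} is the real interval $[\frac12-y,\frac12-y+2N)$, which contains $[n]$. Repeated halving of the root gives a binary tree of half-open intervals, called \emph{blocks}, of height $H=\log_2(2N)$. A block $Y$ of height $h$ has length $|Y|=2^h$ and contains at most $|Y|$ candidates. A \emph{window} is a block whose length is a scale.

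\begin{definition}
A \emph{move} of a candidate $v$ is a pair $(X,\alpha)$, where $X$ is a window and $\alpha\in\eta|X|\cdot\mathbb Z^r$ satisfies
\[
|X|/B\le\|\alpha\|<|X|/\lambda
\qquad\text{and}\qquad
[\,v-\|\alpha\|,\,v+\|\alpha\|\,]\subseteq X.
\]
In a \emph{layout} $Z$, each candidate $v$ either \emph{rests}, in which case $\alpha_v=0$, or receives a move $(X_v,\alpha_v)$ and a color, red or blue. In the second case, $v$ is \emph{active in} $X_v$.
\end{definition}

The entries of $\alpha/(\eta|X|)$ are integers of absolute value less than $B$. Hence a candidate has at most $\Lambda$ moves in each window. Moreover,
\begin{equation}\label{eq:unit}
\eta|X|\le\|\alpha_v\|/\lambda\qquad\text{whenever $v$ is active in $X$.}
\end{equation}
The \emph{weight} of $Z$ is $\omega(Z)=\sum_v\|\alpha_v\|$. The part contributed by the candidates active in $X$ is denoted by $\omega_X(Z)$. The layout defines a tuple $\bpi(Z)$, whose $i$-th ranking sorts the candidates by $v+\alpha_{v,i}$ and breaks ties according to $\sigma$.

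\begin{definition}
A layout is \emph{legal} if at most $2\eta|X|$ blue candidates are active in each window $X$. It is \emph{tame} if the following conditions hold.
\begin{enumerate}[label=(T\arabic*)]
\item At most $\eta|X|$ blue candidates are active in each window $X$.
\item For each block $Y$, there are at most $1/\eta$ windows $X\supseteq Y$ in which a red candidate of $Y$ is active.
\item If a red candidate is active in $X$, then at least $\eta|X|$ candidates are active in $X$.
\end{enumerate}
\end{definition}

Every tame layout is legal. We first show that tame layouts approximate all tuples.

\begin{lemma}\label{lem:round}
For every $r$-tuple $\bpi$ there are a grid and a tame layout $Z^*$ such that $\omega(Z^*)\le2\inv(\bpi)$ and every pair statistic $F$ satisfies
\[
|F(\bpi(Z^*))-F(\bpi)|\le64r\inv(\bpi)/\lambda.
\]
\end{lemma}
\begin{proof}
Let $a_v=(\pi_i(v)-v)_{i\in[r]}$ and $S=\sum_v\|a_v\|$. Lemma~\ref{lem:count}(a) gives $S\le2\inv(\bpi)$. Choose the offset, and then the shift, uniformly at random.

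For $a_v\ne0$, let $W_v$ be the least scale greater than $\|a_v\|$. It exists because $\|a_v\|<n\le N$. We have $\|a_v\|\ge W_v/B$, since $W_v/B$ is either a scale or at most $1$. Let $X_v$ be the window of length $W_v$ that contains $v$. Call $v$ \emph{lost} if
\[
\|a_v\|\ge W_v/\lambda\qquad\text{or}\qquad[\,v-\|a_v\|,\,v+\|a_v\|\,]\not\subseteq X_v.
\]
The first event implies $\lfloor\log_\lambda\|a_v\|\rfloor+1\equiv o\pmod\lambda$, so it has probability at most $1/\lambda$. Fix an offset for which it does not occur. The displayed interval contains $2\|a_v\|$ points of $\frac12+\mathbb Z$, and each is congruent to $\frac12-y$ modulo $W_v$ with probability $1/W_v$. Thus the second event has conditional probability at most $2/\lambda$. We may therefore fix a grid in which the sum of $\|a_v\|$ over the lost candidates is at most $3S/\lambda$.

Let the lost candidates and those with $a_v=0$ rest. For any other $v$, obtain $\alpha_v$ by rounding each entry of $a_v$ towards zero to a multiple of $\eta W_v$. Since $W_v/B=\lambda\eta W_v$ is such a multiple, $(X_v,\alpha_v)$ is a move. The weight of this layout $Z^*$ is at most $S$.

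Put $e_v=\|\alpha_v-a_v\|$. If $v$ is not lost, then $e_v\le\|a_v\|/\lambda$. Hence $\sum_ve_v\le4S/\lambda$. The number $v+\alpha_{v,i}$ is within $e_v$ of $\pi_i(v)$, so the $i$-th rankings of $\bpi$ and $\bpi(Z^*)$ can disagree on $\{u,v\}$ only if $|\pi_i(u)-\pi_i(v)|\le e_u+e_v$. By Lemma~\ref{lem:count}(b), the set $I_{uv}$ changes for at most $16rS/\lambda$ pairs in total. Each of them changes $F$ by at most $2$, which gives the stated bound.

It remains to choose the colors. Call a block $Y\subseteq X$ \emph{$X$-light} if fewer than $\eta|Y|$ candidates of $Y$ are active in the window $X$. Color a candidate active in $X$ blue if it lies in some $X$-light block, and red otherwise. The maximal $X$-light blocks are disjoint, which gives (T1). If a red candidate of $Y$ is active in $X\supseteq Y$, then at least $\eta|Y|$ candidates of $Y$ are active in $X$. Taking $Y=X$ gives (T3). Condition (T2) follows because $Y$ has at most $|Y|$ candidates, each active in at most one window.
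\end{proof}

\subsection{Separating the Scales}

Fix a grid and a pair statistic $F$. For $u<v$ and $\alpha,\alpha'\in\mathbb R^r$, define
\begin{align*}
\psi_{uv}(\alpha,\alpha')&=\varphi_{uv}\bigl(\{i:u+\alpha_i>v+\alpha'_i\}\bigr),\\
J_{uv}(\alpha,\alpha')&=\psi_{uv}(\alpha,\alpha')-\psi_{uv}(\alpha,0)-\psi_{uv}(0,\alpha').
\end{align*}
For each candidate $v$, let
\[
U_v(\alpha)=\sum_{u<v}\psi_{uv}(0,\alpha)+\sum_{u>v}\psi_{vu}(\alpha,0).
\]
Thus $U_v$ is the effect of moving $v$ alone, and $J_{uv}$ is the correction needed when both $u$ and $v$ move. Every layout satisfies
\begin{equation}\label{eq:expand}
F(\bpi(Z))=\sum_vU_v(\alpha_v)+\sum_{u<v}J_{uv}(\alpha_u,\alpha_v).
\end{equation}
Since $\varphi_{uv}(\emptyset)=0$, we have $\psi_{uv}(\alpha,\alpha')=0$ whenever $v-u>\|\alpha\|+\|\alpha'\|$. It follows that $|U_v(\alpha)|\le2\|\alpha\|$. It also follows that $J_{uv}(\alpha_u,\alpha_v)$ vanishes if $u$ or $v$ rests, or if $v-u>\|\alpha_u\|+\|\alpha_v\|$. In all cases $|J_{uv}|\le3$.

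Let $Q_X(Z)$ be the sum of $J_{uv}(\alpha_u,\alpha_v)$ over the pairs $u<v$ of \emph{red} candidates active in $X$. Lemma~\ref{lem:count}(b) gives $|Q_X(Z)|\le12\,\omega_X(Z)$. We estimate $F$ by
\[
G(Z)=\sum_vU_v(\alpha_v)+\sum_{X\text{ window}}Q_X(Z).
\]

\begin{lemma}\label{lem:estimate}
Every legal layout satisfies $|F(\bpi(Z))-G(Z)|\le24r\,\omega(Z)/\lambda$.
\end{lemma}
\begin{proof}
We count the nonzero terms $J_{uv}$ of \eqref{eq:expand} that $G$ omits. Both candidates of such a term move. There are three cases.

Suppose that they are active in different windows of the same length. Their intervals $[u-\|\alpha_u\|,u+\|\alpha_u\|]$ and $[v-\|\alpha_v\|,v+\|\alpha_v\|]$ are then disjoint, so the term is zero.

Suppose that they are active in the same window $X$ and that one of them is blue. By legality and \eqref{eq:unit}, a candidate $v$ active in $X$ has at most $2\eta|X|\le2\|\alpha_v\|/\lambda$ blue partners. There are at most $2\omega(Z)/\lambda$ such pairs in total.

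Finally, suppose that $|X_u|<|X_v|$, where $u$ may now lie on either side of $v$. Put $x=\|\alpha_v\|/\lambda$. Then
\[
x\ge\frac{|X_v|}{B\lambda}\ge\frac{|X_u|}{\lambda}\ge\max\{1,\|\alpha_u\|\}.
\]
If $u$ is at distance more than $x$ from each of $v,v+\alpha_{v,1},\dots,v+\alpha_{v,r}$, then moving $u$ changes none of its comparisons with $v$, whether $v$ moves or rests. The term is then zero. For given $v$, this leaves at most $(r+1)(2x+1)\le3(r+1)\|\alpha_v\|/\lambda$ choices of $u$.

Altogether at most $(3r+5)\omega(Z)/\lambda\le8r\,\omega(Z)/\lambda$ nonzero terms are omitted, each of absolute value at most $3$.
\end{proof}

From now on, $U_{j,v}$, $Q_{j,X}$ and $G_j$ denote these functions for the statistic $F_j$.

\subsection{Sketching a Window}

The function $Q_{j,X}$ is a quadratic form in the choices of the candidates. We summarize it by boundedly many linear forms, using a deterministic variant of the matrix decompositions in \cite{FK,FKV}.

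\begin{lemma}\label{lem:matrix}
Let $1/\tau$ be a positive integer and let $\Gamma=\tau^{-6}(1+\tau^{-2})^{\tau^{-4}}$. Given a rational matrix $M\in[-1,1]^{p\times p}$, one can compute $\tau^{-4}$ vectors $t_i\in[-1,1]^p$ such that
\[
|x^{\top}Mz|\le\tau p^2+\Gamma p\cdot\max_i|\langle t_i,z\rangle|
\qquad\text{for all }x,z\in[-1,1]^p.
\]
The running time is $f(\tau)$ times a polynomial in the length of $M$.
\end{lemma}
\begin{proof}
Start with $R=M$. While some row $t$ of $R$, viewed as a column vector, satisfies $\|Rt\|_2^2>\tau^4p^3$, record $t$ and replace $R$ by $R-at^{\top}$, where $a=Rt/\|t\|_2^2$.

Such a step projects every row orthogonally to $t$. Hence all rows always have Euclidean norm at most $\sqrt p$. The squared Frobenius norm of $R$ is initially at most $p^2$, and a step lowers it by $\|Rt\|_2^2/\|t\|_2^2>\tau^4p^2$. So there are at most $\tau^{-4}$ steps.

From $\|Rt\|_2^2\le p^2\|t\|_2^2$ we get $\|t\|_2^2>\tau^4p$, and thus $\|a\|\le\sqrt p/\|t\|_2\le\tau^{-2}$. A step therefore multiplies the largest absolute entry of $R$ by at most $1+\tau^{-2}$. All recorded vectors have maximum norm at most $\Gamma_0=(1+\tau^{-2})^{\tau^{-4}}$. Let the $t_i$ be the recorded vectors divided by $\Gamma_0$, together with zero vectors if there are too few.

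At termination, the operator norm of $R$ satisfies
\[
\|R\|_{\mathrm{op}}^4\le\|RR^{\top}\|_{\mathrm F}^2=\sum_{t\text{ row of }R}\|Rt\|_2^2\le\tau^4p^4,
\]
so $|x^{\top}Rz|\le\tau p^2$. Moreover, $M=R+\Gamma_0\sum_ia_it_i^{\top}$ with $|\langle x,a_i\rangle|\le\tau^{-2}p$. This gives the inequality. If $R$ is stored with a common denominator, a step multiplies the bit length by a constant and adds $O(\log p)$, which gives the time bound.
\end{proof}

\begin{lemma}\label{lem:sketch}
There are an integer $\kappa$ and a rational $\theta\in(0,1/\lambda]$, computable from $\eps,r,q$, with the following property. For each window $X$ one can assign, in time $f(\eps,r,q)L^{O(1)}$, a vector in $[-1,1]^\kappa$ to each pair of a candidate and one of its moves in $X$. If $\sk_X(Z)$ is the sum of these vectors over the red candidates active in $X$, then
\[
\|\sk_X(Z)-\sk_X(Z')\|\le\theta|X|
\quad\Longrightarrow\quad
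|Q_{j,X}(Z)-Q_{j,X}(Z')|\le\eta^2|X|^2\ \text{ for all }j\in[q].
\]
\end{lemma}
\begin{proof}
Fix $j$. Define a symmetric matrix $M$ indexed by the pairs $(v,\alpha)$ for which $(X,\alpha)$ is a move of $v$. Its entry at $(u,\alpha),(v,\alpha')$ is $J_{uv}(\alpha,\alpha')/3$ for $u<v$, with $J$ taken for $F_j$, and is zero for $u=v$. Pad $M$ with zeros to order $p=\Lambda|X|$.

Let $x$ and $x'$ be the $0/1$ vectors that indicate the moves of the red candidates active in $X$ under $Z$ and $Z'$. Then $Q_{j,X}(Z)=\frac32x^{\top}Mx$, and by symmetry
\[
Q_{j,X}(Z)-Q_{j,X}(Z')=3\Bigl(\frac{x+x'}2\Bigr)^{\!\top}M(x-x').
\]
Apply Lemma~\ref{lem:matrix} with $\tau=\eta^2/(6\Lambda^2)$, and put $\theta=\eta^2/(6\Gamma\Lambda)$. If $|\langle t_i,x-x'\rangle|\le\theta|X|$ for all $i$, the difference has absolute value at most $3\tau p^2+3\Gamma p\theta|X|=\eta^2|X|^2$. Assign to $(v,\alpha)$ its entries in all vectors $t_i$ for all $j\in[q]$, so that $\kappa=q\tau^{-4}$.
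\end{proof}

\subsection{The Dynamic Program}

Fix a grid and put $g=\theta/H$. For a block $Y$, a \emph{$Y$-layout} $Z$ specifies the choices of the candidates in $Y$ only. Its moves may use windows larger than $Y$. We let $\omega(Z)$ and $\sk_X(Z)$ be the corresponding sums over the candidates of $Y$, and we let $b_X(Z)$ count the blue candidates of $Y$ that are active in $X$. Further, put
\begin{align*}
\red(Z)&=\{X\text{ window}:X\supsetneq Y\text{ and a red candidate of $Y$ is active in }X\},\\
G_j^Y(Z)&=\sum_{v\in Y}U_{j,v}(\alpha_v)+\sum_{X\subseteq Y\text{ window}}Q_{j,X}(Z).
\end{align*}
The bounds on $U$ and $Q$ give $|G_j^Y(Z)|\le14\,\omega(Z)$. We call $Z$ \emph{admissible} if $|\red(Z)|\le1/\eta$ and $b_X(Z)\le2\eta|X|$ for all windows $X\subseteq Y$.

\begin{definition}
The \emph{signature} of an admissible $Y$-layout $Z$ consists of the following data.
\begin{enumerate}[label=(S\arabic*)]
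\item The least number $\hat\omega\ge\omega(Z)$ of the form $(1+g)^i$ with $i\in\mathbb Z$, or $\hat\omega=0$ if $\omega(Z)=0$.
\item If $\hat\omega>0$, the integers $\lfloor G_j^Y(Z)/(g\hat\omega)\rfloor$ for $j\in[q]$.
\item The integers $\lfloor H\,b_X(Z)/(\eta|Y|)\rfloor$ for all windows $X\supsetneq Y$.
\item The set $\red(Z)$ and, for each $X\in\red(Z)$, the vector $\lfloor\sk_X(Z)/(g|Y|)\rfloor$, rounded entrywise.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:signatures}
For each block there are at most $f(\eps,r,q)\cdot n^3$ signatures.
\end{lemma}
\begin{proof}
Each candidate is active in at most one window, so $\sum_Xb_X(Z)\le|Y|$. Hence (S3) lists at most $D$ non-negative integers with sum at most $H/\eta$. By \eqref{eq:sizes} we have $H\le2D\log_2B$. The number of possibilities for (S3) is therefore at most
\[
\binom{H/\eta+D}{D}\le\Bigl(e\Bigl(1+\frac H{\eta D}\Bigr)\Bigr)^{D}
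\le\bigl(e(1+2\lambda B\log_2B)\bigr)^D\le B^{2D}\le B^4n^2.
\]
A positive weight lies between $1/B$ and $Bn^2$, so (S1) has $O(\log(Bn)/g)$ values. There are at most $(28/g+2)^q$ possibilities for (S2), and at most $(D+1)^{1/\eta}(2/g+2)^{\kappa/\eta}$ for (S4). As $D\le H\le\log_2(2Bn)$, the product of these three numbers is at most $(2+\log_2n)^{a}$ for some $a$ computable from $\eps,r,q$. This is at most $f(\eps,r,q)\cdot n$.
\end{proof}

We compute a table $\mathcal T(Y)$ of admissible $Y$-layouts for every block, from the leaves upwards. For a block of height $0$, the table contains all $Y$-layouts. There are at most $1+2D\Lambda$ of them, and all are admissible. For a block $Y$ with halves $Y_1,Y_2$, we form all unions $Z_1\cup Z_2$ with $Z_1\in\mathcal T(Y_1)$ and $Z_2\in\mathcal T(Y_2)$. We discard the inadmissible unions and keep one union for each signature that occurs. Layouts are stored explicitly, so all quantities in a signature can be evaluated exactly.

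\begin{lemma}\label{lem:dp}
Let $Z^*$ be a tame layout, let $Y$ be a block of height $h$, and let $Z^*_Y$ be the restriction of $Z^*$ to $Y$. Some $Z\in\mathcal T(Y)$ has the following properties.
\begin{enumerate}[label=(I\arabic*)]
\item $\omega(Z)\le(1+g)^h\,\omega(Z^*_Y)$ and $\red(Z)=\red(Z^*_Y)$.
\item For each window $X\supsetneq Y$,
\[
|b_X(Z)-b_X(Z^*_Y)|\le\frac hH\,\eta|Y|
\qquad\text{and}\qquad
\|\sk_X(Z)-\sk_X(Z^*_Y)\|\le\frac hH\,\theta|Y|.
\]
\item For each $j\in[q]$,
\[
|G_j^Y(Z)-G_j^Y(Z^*_Y)|\le2hg\,\omega(Z^*_Y)+\frac1\lambda\sum_{X\subseteq Y\text{ window}}\omega_X(Z^*).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $h$. For $h=0$, take $Z=Z^*_Y$. For $h\ge1$, let $Z_1,Z_2$ be the layouts given by induction for the halves $Y_1,Y_2$, and put $Z'=Z_1\cup Z_2$.

Weights, blue counts and sketches are additive, and $\red(Z')=(\red(Z_1)\cup\red(Z_2))\setminus\{Y\}$. Hence $Z'$ satisfies (I1) and (I2) with $h-1$ in place of $h$. If $Y$ is a window, the inequalities of (I2) also hold for $X=Y$, because $Y$ properly contains both halves. In that case (T1) gives $b_Y(Z')\le2\eta|Y|$. The bounds for smaller windows are inherited from $Z_1$ and $Z_2$, and (T2) gives $|\red(Z')|\le1/\eta$. So $Z'$ is admissible.

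Next, $G_j^Y(Z')$ is the sum of $G_j^{Y_1}(Z_1)$, $G_j^{Y_2}(Z_2)$ and, if $Y$ is a window, $Q_{j,Y}(Z')$. The same holds for $Z^*$. If $Y$ is a window, we claim that
\begin{equation}\label{eq:close}
|Q_{j,Y}(Z')-Q_{j,Y}(Z^*)|\le\omega_Y(Z^*)/\lambda.
\end{equation}
If $Z^*$ has no red candidate active in $Y$, then by (I1) for the halves neither has $Z'$, and both terms on the left vanish. Otherwise (T3) and \eqref{eq:unit} give $\omega_Y(Z^*)\ge\lambda\eta^2|Y|^2$. The sketches for $Y$ differ by at most $\theta|Y|$, so Lemma~\ref{lem:sketch} proves \eqref{eq:close}. It follows that $Z'$ satisfies (I3) with $h-1$ in place of $h$.

Let $Z\in\mathcal T(Y)$ have the same signature as $Z'$. Then $\red(Z)=\red(Z')$ and
\[
\omega(Z)\le\hat\omega\le(1+g)\,\omega(Z')\le(1+g)^h\omega(Z^*_Y)\le2\,\omega(Z^*_Y),
\]
where we used $(1+g)^H\le e^\theta\le2$. This proves (I1). For $X\supsetneq Y$, the blue counts of $Z$ and $Z'$ differ by at most $\eta|Y|/H$. Their sketches differ by at most $g|Y|=\theta|Y|/H$ if $X\in\red(Z)$, and are both zero otherwise. This proves (I2). Finally, $|G_j^Y(Z)-G_j^Y(Z')|\le g\hat\omega\le2g\,\omega(Z^*_Y)$, also when $\hat\omega=0$. This proves (I3).
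\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Run the dynamic program for every grid, and output $\bpi(Z)$ for every layout $Z$ in a root table. There are at most $\lambda Bn$ grids, each with fewer than $4Bn$ blocks. Lemmas~\ref{lem:sketch} and~\ref{lem:signatures} give the running time.

Let $\bpi$ be any $r$-tuple, and take the grid and the layout $Z^*$ from Lemma~\ref{lem:round}. At the root, admissible layouts are legal and $G_j^Y=G_j$. Lemma~\ref{lem:dp} therefore provides a legal layout $Z$ in the root table with $\omega(Z)\le2\omega(Z^*)$ and
\[
|G_j(Z)-G_j(Z^*)|\le(2\theta+1/\lambda)\,\omega(Z^*)\le3\omega(Z^*)/\lambda.
\]
Apply Lemma~\ref{lem:estimate} to $Z$ and to $Z^*$, and recall that $\omega(Z^*)\le2\inv(\bpi)$. For all $j$ we obtain
\[
|F_j(\bpi(Z))-F_j(\bpi)|
\le\frac{(48r+3+24r)\,\omega(Z^*)+64r\inv(\bpi)}{\lambda}
\le\frac{214r}{\lambda}\inv(\bpi)\le\eps\inv(\bpi).\qedhere
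\]
\end{proof}

\section{Approximation Schemes for \textsc{Diverse-KRA}}

In this section $\sigma$ is the ranking from Lemma~\ref{lem:reference}. For rankings of score at most $k$, Theorem~\ref{thm:list} then approximates distances within a small multiple of $k/m$. The distances that we wish to preserve may be much smaller than $k/m$. We deal with them by spending part of the permitted increase in score on pushing the rankings apart.

\subsection{The Number of Rankings as a Parameter}

\begin{theorem}\label{thm:pairwise}
Let $\Pi$ be a $\beta$-dense list of $m$ partial votes on $n$ candidates, let $r\ge1$, and let $\eps\in(0,1)$. In deterministic time $f(\eps,\beta,r)\cdot(nm)^{O(1)}$ one can compute a list of $r$-tuples with the following property. For every $r$-tuple $\bpi$, with $k=\max_i\score(\pi_i)$, the list contains a tuple $\brho$ such that, for all $i,j\in[r]$,
\[
\score(\rho_i)\le\score(\pi_i)+\eps k
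\qquad\text{and}\qquad
\dist(\rho_i,\rho_j)\ge(1-\eps)\dist(\pi_i,\pi_j).
\]
\end{theorem}
\begin{proof}
Put $\zeta=\eps/(4r)$ and $\gamma=\zeta^{\binom r2+1}$. Apply Theorem~\ref{thm:list} with accuracy $\gamma\beta/(6r)$ to the $r+\binom r2$ statistics of types (P1) and (P2). To each resulting tuple apply Lemma~\ref{lem:spread}(a), once for every integer $s\ge0$ with $2rs\le\binom n2$. Output all tuples obtained.

Fix $\bpi$ and put $K=k/m\le\binom n2$. Lemma~\ref{lem:reference} gives $\inv(\bpi)\le6rK/\beta$. So the representative list contains a tuple $\bpi'$ whose scores are within $\gamma k$ of those of $\bpi$ and whose distances are within $\gamma K$ of those of $\bpi$.

The intervals $(\zeta^{a+1}K,\zeta^aK]$ for $a=0,\dots,\binom r2$ are disjoint, so one of them contains none of the distances $\dist(\pi_i,\pi_j)$ with $i<j$. Let $x$ be its left end. Then $\gamma K\le x\le\zeta K$, and each of these distances is at most $x$ or greater than $x/\zeta$. Put $s=\lfloor x\rfloor$, so that $2rs\le K\le\binom n2$. Let $\brho$ be the tuple obtained from $\bpi'$ with this $s$.

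If $\dist(\pi_i,\pi_j)\le x$ for $i\ne j$, then $\dist(\rho_i,\rho_j)\ge s\ge\dist(\pi_i,\pi_j)$ by integrality. If $\dist(\pi_i,\pi_j)>x/\zeta$, then the distance decreases by at most
\[
\gamma K+4(r-1)s\le4rx=\eps x/\zeta\le\eps\dist(\pi_i,\pi_j).
\]
By \eqref{eq:lipschitz}, each score increases by at most $m(\gamma K+2(r-1)s)\le2rmx\le\eps k$.
\end{proof}

Scanning this list gives the following consequence.

\begin{corollary}\label{cor:scatter}
Suppose that a $\beta$-dense list of votes admits $r$ rankings of score at most $k$, diversity at least $d$ and scatteredness at least $s$. Given $k,r,d,s$ and $\eps\in(0,1)$, one can find in time $f(\eps,\beta,r)\cdot(nm)^{O(1)}$ a tuple of $r$ rankings of score at most $(1+\eps)k$, diversity at least $(1-\eps)d$ and scatteredness at least $(1-\eps)s$.
\end{corollary}

\subsection{Arbitrarily Many Rankings}

For large $r$ we improve one ranking at a time. The next lemma is the analysis of \cite{CEZ}, with an additive error included.

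\begin{lemma}\label{lem:local}
Let $\bpi$ and $\brho$ be $r$-tuples, with $r\ge2$, and let $\xi\ge0$. Suppose that
\[
\sum_{j\ne i}\dist(\rho_i,\pi_j)\le\sum_{j\ne i}\dist(\pi_i,\pi_j)+\xi\qquad\text{for all }i\in[r].
\]
Then $\Div(\bpi)\ge(1-4/r)\Div(\brho)-r\xi$.
\end{lemma}
\begin{proof}
Let $S=\sum_{i,j}\dist(\rho_i,\pi_j)$. Suppose that $u$ precedes $v$ in $x$ rankings of $\bpi$ and in $y$ rankings of $\brho$. The pair $\{u,v\}$ contributes $x(r-y)+y(r-x)$ to $S$, and $x(r-x)+y(r-y)$ to $\Div(\bpi)+\Div(\brho)$. The difference is $(x-y)^2$, so $S\ge\Div(\bpi)+\Div(\brho)$.

Summing the hypothesis over $i$ gives $S-\sum_i\dist(\rho_i,\pi_i)\le2\Div(\bpi)+r\xi$. Averaging the inequality $\dist(\rho_i,\pi_i)\le\dist(\rho_i,\pi_j)+\dist(\pi_j,\pi_i)$ over $j$ and summing over $i$ gives $\sum_i\dist(\rho_i,\pi_i)\le(S+2\Div(\bpi))/r$. These three inequalities yield
\[
(1-1/r)\Div(\brho)\le(1+3/r)\Div(\bpi)+r\xi.
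\]
The claim follows because $(r-1)/(r+3)\ge1-4/r$.
\end{proof}

If $k/m$ or $n$ is small compared with $\log r$, there may be too little room to make the rankings distinct afterwards. In that range we can afford to perform each local step exactly.

\begin{lemma}\label{lem:exact}
Let $\Pi$ be $\beta$-dense, let $0\le k\le m\binom n2$ be an integer, and put $T=6k/(\beta m)$. Given at most $r$ rankings, one can list $r$ distinct rankings of score at most $k$ with the largest total distances to the given ones, or all rankings of score at most $k$ if there are fewer than $r$. The running time is $2^{O(\min\{n,\sqrt T\})}\cdot(nmr)^{O(1)}$.
\end{lemma}
\begin{proof}
Call $P=\{v_1<\dots<v_a\}\subseteq[n]$ \emph{short} if $\sum_i(v_i-i)\le T$. This sum counts the pairs $u<v$ with $u\notin P$ and $v\in P$. By Lemma~\ref{lem:reference}, every prefix of a ranking of score at most $k$ is short. The numbers $v_i-i$ are non-negative and non-decreasing. A short set is therefore determined by its size and a partition of an integer at most $T$. An integer $t$ has $2^{O(\sqrt t)}$ partitions \cite{HR}, so there are at most $\min\{2^n,(n+1)2^{O(\sqrt T)}\}$ short sets.

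Form an acyclic digraph on the pairs $(P,x)$ with $P$ short and $x\in\{0,\dots,k\}$. For $v\notin P$ and $P'=P\cup\{v\}$, it has an arc from $(P,x)$ to $(P',x+\sum_{u\notin P'}c(v,u))$ whenever the latter is a node. The length of this arc counts the pairs of a given ranking and a candidate $u\notin P'$ that precedes $v$ in that ranking. The paths from $(\emptyset,0)$ to nodes $([n],x)$ correspond bijectively to the rankings of score at most $k$, and the length of a path is the total distance to the given rankings. We generate the reachable nodes in order of $|P|$ and keep the $r$ longest paths to each node.
\end{proof}

We can now prove the main result. Recall that complete votes are $1$-dense.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that takes a $\beta$-dense list of $m$ partial votes on $n$ candidates, integers $k\ge0$ and $r\ge1$, and $\eps\in(0,1)$, and runs in time $f(\eps,\beta)\cdot(nmr)^{O(1)}$. It either reports correctly that fewer than $r$ rankings have score at most $k$, or returns a tuple $\bpi$ of $r$ distinct rankings such that
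\begin{enumerate}
\item $\score(\pi_i)\le(1+\eps)k$ for all $i\in[r]$, and
\item $\Div(\bpi)\ge(1-\eps)\Div(\brho)$ for every tuple $\brho$ of $r$ distinct rankings of score at most $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $k\le m\binom n2$. Put $K=k/m$, $\ell=\lceil\log_2r\rceil$ and $\gamma=\eps^2/80$.

\medskip\noindent\emph{Case 1: $r\le8/\eps$.}
Compute the list of Theorem~\ref{thm:pairwise}. Among its tuples of distinct rankings of score at most $(1+\eps)k$, return one of largest diversity. If $\brho$ is as in the statement, then the listed tuple that matches it qualifies, since positive distances stay positive. This proves the guarantee. It also shows that we may report failure if no tuple qualifies.

\medskip\noindent\emph{Case 2: $r>8/\eps$, and $n\le\ell$ or $\gamma K<\ell$.}
If $n\le\ell$, then $2^{O(n)}=r^{O(1)}$. If $\gamma K<\ell$, then $T=6K/\beta$ satisfies $\sqrt T\le\ell+6/(\beta\gamma)$. In both situations Lemma~\ref{lem:exact} takes time $f(\eps,\beta)(nmr)^{O(1)}$.

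Use that lemma to find $r$ distinct rankings $\pi_1,\dots,\pi_r$ of score at most $k$, or to report that there are fewer. As long as the diversity can be increased by replacing some $\pi_i$ with a ranking of score at most $k$ outside the tuple, do so. Such a replacement is found by applying the lemma to the $r-1$ rankings $\pi_j$ with $j\ne i$: only these $r-1$ rankings are excluded, so its output contains a best admissible choice. The diversity is an integer of at most $r^2n^2$, which bounds the number of steps.

Let $\brho$ be as in the statement. Index it so that $\rho_i=\pi_i$ whenever $\pi_i$ occurs in $\brho$. The remaining $\rho_i$ lie outside the final tuple. Lemma~\ref{lem:local} applies with $\xi=0$ and gives $\Div(\bpi)\ge(1-\eps/2)\Div(\brho)$.

\medskip\noindent\emph{Case 3: $r>8/\eps$, $\ell\le n-1$ and $\ell\le\gamma K$.}
Put $k'=(1+\eps/2)k$. We first describe an approximate local step. Given $r-1$ rankings, apply Theorem~\ref{thm:list} for tuples of length one, with accuracy $\gamma\beta/12$, to the two statistics (P1) and (P3). Among the listed rankings of score at most $k'+\gamma k$, select one with the largest total distance to the given rankings. This takes time $f(\eps,\beta)(nmr)^{O(1)}$.

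By Lemma~\ref{lem:reference}, a ranking of score at most $k'$ is within distance $12K/\beta$ of $\sigma$. So both of its statistics are represented with error at most $\gamma K$. If such a ranking exists, the selection therefore succeeds, and the selected total distance is at most $r\gamma K$ below the total distance of any ranking of score at most $k'$.

Perform one selection with arbitrary given rankings, and report failure if it does not succeed. Otherwise start with $r$ copies of the selected ranking. As long as the diversity increases when some $\pi_i$ is replaced by the ranking selected for the other $r-1$, make that replacement. There are again at most $r^2n^2$ steps. Finally, make the rankings distinct by Lemma~\ref{lem:spread}(b). By \eqref{eq:lipschitz}, the resulting scores are at most
\[
k'+\gamma k+m\ell\le(1+\eps/2+2\gamma)k\le(1+\eps)k.
\]

Suppose that $\brho$ is as in the statement. Let $d'\ge\Div(\brho)$ be the largest diversity of an $r$-tuple of rankings of score at most $k'$, with repetitions allowed. Lemma~\ref{lem:local} with $\xi=r\gamma K$ shows that the local search ends with diversity at least $(1-\eps/2)d'-r^2\gamma K$. Making the rankings distinct loses at most $\binom r2\cdot2\ell\le r^2\gamma K$. Hence the output satisfies
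\begin{equation}\label{eq:final}
\Div(\bpi)\ge(1-\eps/2)d'-2r^2\gamma K.
\end{equation}

It remains to bound $d'$ from below. Let $t=\lfloor\eps K/2\rfloor\le\binom n2$. Since $K\ge1/\gamma$, we have $t\ge\eps K/4$. A ranking at distance $t$ from $\rho_1$ has score at most $k+mt\le k'$. Taking $\lfloor r/2\rfloor$ copies of it and $\lceil r/2\rceil$ copies of $\rho_1$ shows that
\[
d'\ge\lfloor r^2/4\rfloor\,t\ge\eps r^2K/20.
\]
Thus $2r^2\gamma K\le\eps d'/2$, and \eqref{eq:final} gives $\Div(\bpi)\ge(1-\eps)d'\ge(1-\eps)\Div(\brho)$.
\end{proof}

\begin{remark}
As in \cite{Arrighi}, the score bound may be given as an excess $\delta$ over the unknown optimal score $\mathrm{opt}$. For $\beta$-dense votes, Theorem~\ref{thm:pairwise} with $r=1$ yields an integer $k_0$ with $\mathrm{opt}\le k_0\le(1+\eps)\,\mathrm{opt}$. With $k=k_0+\delta$, the algorithms above return scores of at most $(1+\eps)^2(\mathrm{opt}+\delta)$, and their other guarantees hold against all rankings of score at most $\mathrm{opt}+\delta$.
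\end{remark}

\section{Conclusion}

We have shown that, for complete votes and for partial votes of fixed positive density, \textsc{Diverse-KRA} has an efficient approximation scheme with an arbitrarily small relative error in both score and diversity. The scheme needs no bound on the unanimity width and is polynomial in the number of rankings. With the number of rankings as a parameter, the same holds for every pairwise distance separately, and hence for scatteredness.

Three questions remain open. We do not know whether scatteredness can be approximated within $1-\eps$ in time polynomial in $r$. We do not know whether the loss in diversity can always be avoided once the score may exceed $k$ by a factor of $1+\eps$. Finally, a much smaller dependence on $\eps$ would be needed for practical use.

\end{document}
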